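\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,height=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\Op}{\mathcal O_{\mathbb P}}
\newcommand{\dinf}{\mathrm d_\infty}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ecov}{\widehat{\operatorname{cov}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Functional principal components of every order: a non-monotone minimax rate and estimation beyond the rank of the data}
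\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for the $k$-th functional principal component in the supremum norm, and for the $k$-th eigenvalue in relative error, uniformly in $k\ge1$ and with no logarithmic gap. The data are $n$ Gaussian curves, observed with errors at $p$ synchronous design points. The covariance kernel is H\"older smooth of order $\gamma>3$ on either side of the diagonal and has a non-degenerate kink across it, as for the Ornstein--Uhlenbeck process. The rate is not monotone in $k$: it first grows like the familiar $k/\sqrt n$, then decreases polynomially, and then grows again. The $k$-th component can be estimated consistently if and only if
\[
k=o\big(\min\{n^{1/2}p^{1/4},\ (np^2)^{(\gamma-1)/(2\gamma+1)},\ p^{\gamma-1}\}\big).
\]
This order can exceed the number of curves, or the number of design points, by a polynomial factor. For $2\le\gamma\le3$ this is impossible. The main tool is a perturbation bound for eigenfunctions of high order in terms of the integrated jumps of derivatives of the kernel across the diagonal.
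\end{abstract}

\section{Introduction}

Most uses of functional principal components (FPCs) involve a truncation level which grows with the sample size. It therefore matters how the error in estimating the $k$-th eigenvalue $\lambda_k$ and eigenfunction $\phi_k$ of a covariance kernel depends on $k$, and at which order estimation breaks down.

For fixed $k$ and discretely observed curves, optimal $L_2$-rates are given in \citet{HMW}, \citet{BPRR} and \citet{Bou}. \citet{HW} obtain the optimal rate in the supremum norm under synchronous design. Following \citet{BH}, see also \citet{MP}, their upper bounds require smoothness of the kernel only on the triangle $\{x\le y\}$. This admits rough processes such as the Ornstein--Uhlenbeck (OU) process, their running example. They point out that their bound does not capture the dependence on $k$.

For growing $k$, the benchmark under polynomial decay of the eigenvalues is the $L_2$-rate $k/\sqrt n$ for fully observed curves \citep{HH,Wahl}. Under random design, \citet{ZWY} give upper bounds in $L_2$ and in the supremum norm, and \citet{YY} obtain minimax $L_2$-rates under growth conditions on $k$. For synchronous design and eigenvalues like those of the OU process, the sampling terms in the lower and upper bounds of \citet{Bou} are $k/\sqrt n$ and $k^3/\sqrt n$. All these rates increase with $k$, and none allows consistency beyond $k\asymp\sqrt n$.

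In this paper we find the minimax rate for every $k$ over the non-degenerate kernels in the triangular smoothness class, and it behaves quite differently. Two neighbouring FPCs of high order cannot be rotated into each other by much without destroying the smoothness off the diagonal. Consequently $\phi_k$ is, for large $k$, nearly determined by the size $v(x)$ of the kink, and its phase by $\int_0^x\sqrt v$. These integrals can be estimated faster than at the rate $n^{-1/2}$. For example, if $n=p$ and $\gamma=4$, the minimax rate in the supremum norm is
\begin{center}
\begin{tabular}{c|ccc}
order & $1\le k\le n^{1/4}$ & $n^{1/4}\le k\le n^{3/8}$ & $n^{3/8}\le k\le n^{3/4}$\\ \hline
rate & $k\,n^{-1/2}$ & $k^{-1}$ & $k\,n^{-3/4}$
\end{tabular}
\end{center}
If instead $n=p^2$, every FPC of order $o(p^{5/4})$ can be estimated, including those which oscillate many times between two design points. If $p=n^4$, the same holds up to order $o(n^{3/2})$, although the empirical covariance matrix has rank less than $n$.

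Several ingredients are classical. Kernels with a kink go back to \citet{SY}, and their Cameron--Martin spaces and eigenvalues are studied in \citet{RWW}; for expansions in eigenfunctions of related operators see \citet{Kor}. Our first-order asymptotics use the Liouville--Green method \citep{Olver}. The role of the local variance in infill asymptotics is explained in \citet{Stein}, and the rate $p^{-1/4}$ is known from volatility estimation under noise \citep{GJ,Reiss}. For FPCs of low order we weight the perturbation by spectral gaps, as in \citet{MR} and \citet{JW}. The new results are the perturbation bound in Theorem~\ref{th:stab} and the rates in Theorems~\ref{th:lower} and~\ref{th:upper}.

Section~\ref{sec:det} introduces the class of kernels and states the deterministic results. Section~\ref{sec:rates} presents the model, the lower bounds and the estimators which attain them. The proofs follow in Section~\ref{sec:proofs}, and an appendix supplies the required bounds for a covariance kernel estimator.

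\section{From covariance kernels to functional principal components of high order}\label{sec:det}

\subsection{Covariance kernels with a kink on the diagonal}

We write $T_G$ for the integral operator with kernel $G$ on $[0,1]^2$, and $\|\cdot\|$ for the norm and the operator norm of $L_2[0,1]$. For $s>0$, $|f|_s$ is the H\"older norm of order $s$; for integer $s$ the derivatives of order $s-1$ are to be Lipschitz. Further, $|f|_0=\|f\|_\infty$ and
\[
\|f\|_{-1}=\sup_{x\in[0,1]}\Big|\int_0^xf\Big|.
\]
For a kernel, $|G|_s$ is the larger of its H\"older norms on the two triangles $\{x\le y\}$ and $\{x\ge y\}$. Partial derivatives such as $G_1=\partial_1G$ and $G_{12}=\partial_1\partial_2G$ are taken on each triangle separately. The jumps across the diagonal are
\[
J_rG(x)=\partial_2^rG(x,x-)-\partial_2^rG(x,x+).
\]

Let $\Gamma_0(x,y)=\cosh(x\wedge y)\cosh(1-x\vee y)/\sinh 1$ be the reproducing kernel of the Sobolev space $H^1[0,1]$. Its eigenvalues are $(1+\pi^2(k-1)^2)^{-1}$, and its eigenfunctions are $1$ and $\sqrt2\cos(\pi(k-1)x)$, $k\ge2$. For $\kappa\in(0,1)$ and $L>|\Gamma_0|_\gamma$ consider the convex class
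\[
\K(\gamma)=\big\{\Gamma\text{ continuous and symmetric}\ \big|\ |\Gamma|_\gamma\le L,\ \ T_\Gamma\ge\kappa\,T_{\Gamma_0}\big\}.
\]
The first condition is that of \citet{HW}. The second says that the Cameron--Martin space contains $H^1$. Unless stated otherwise, $\gamma>3$. Constants in $\lesssim$, $\asymp$ and $\cO$ depend only on fixed parameters such as $\gamma,L,\kappa$, and never on $k,n,p$ or the kernel.

\begin{example}
The stationary OU process has Cameron--Martin space $H^1$ and a kernel which is smooth on each triangle. So it belongs to $\K(\gamma)$ for every $\gamma$ and suitable $\kappa,L$. The same holds for solutions of $\mathrm dZ=a(x)Z\,\mathrm dx+b(x)\,\mathrm dB$ with smooth $a$, smooth $b>0$ and an independent, non-degenerate Gaussian initial value. To any of these one may add an arbitrary independent process whose kernel has finite norm $|\cdot|_\gamma$. Thus neither stationarity nor a Markov property is assumed.
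\end{example}

For $\Gamma\in\K(\gamma)$ let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $T=T_\Gamma$, and let $\delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|$. Put
\[
v=J_1\Gamma,\qquad\theta(x)=\int_0^x\sqrt v,\qquad\ell=\theta(1).
\]
The function $v$ is the local variance, $\E(Z(x+h)-Z(x))^2=v(x)h+\cO(h^2)$, and we shall see that $v\asymp1$. As in \citet{HW}, eigenfunctions are compared by the semimetric
\[
\dinf(\phi,\psi)=\min(\|\phi-\psi\|_\infty,\|\phi+\psi\|_\infty).
\]

\begin{proposition}\label{pr:wkb}
Let $\gamma_0=\min(\gamma-3,1)$. For all $\Gamma\in\K(\gamma)$ and $k\ge1$ we have $\lambda_k\asymp k^{-2}$ and
\[
\big|\ell\lambda_k^{-1/2}-\pi(k-1)\big|+\dinf\Big(\phi_k,\ \sqrt{2/\ell}\;v^{1/4}\cos\big(\pi(k-1)\theta/\ell\big)\Big)\lesssim k^{-\gamma_0}.
\]
Moreover, there is a $k_0=k_0(\gamma,L,\kappa)$ such that for $k\ge k_0$,
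\begin{equation}\label{eq:gap}
|\lambda_j-\lambda_k|\gtrsim|j^{-2}-k^{-2}|,\qquad j\ge1.
\end{equation}
\end{proposition}

\subsection{Perturbation theory uniformly in the order}

\begin{theorem}\label{th:stab}
Let $\Gamma,\tilde\Gamma\in\K(\gamma)$ have eigenpairs $(\lambda_k,\phi_k)$ and $(\tilde\lambda_k,\tilde\phi_k)$, and let $\Delta=\tilde\Gamma-\Gamma$. If $k_0=k_0(\gamma,L,\kappa)$ is sufficiently large, then for all $k\ge k_0$,
\begin{equation}\label{eq:stab}
\Big|\frac{\tilde\lambda_k}{\lambda_k}-1\Big|+\frac{\dinf(\tilde\phi_k,\phi_k)}{k}
\ \lesssim\ \|J_1\Delta\|_{-1}+\frac{|\Delta|_2}{k^2}+\sum_{3\le r<\gamma}\frac{\|J_r\Delta\|_{-1}}{k^{r-1}}+k^{2-\gamma}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with bounds based on the spectral gap]
On $\K(\gamma)$, Proposition~1 of \citet{HW} gives $\dinf(\tilde\phi_k,\phi_k)\lesssim k^5\|\Delta\|_\infty$. In \eqref{eq:stab}, the only feature of $\Delta$ whose effect on $\phi_k$ grows with $k$ is the integrated kink. The bound remains informative when $\|T_\Delta\|$ is much larger than $\lambda_k$ itself.
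\end{remark}

\section{Optimal rates for eigenvalues and functional principal components of every order}\label{sec:rates}

\subsection{The model}

We observe
\begin{equation}\label{eq:model}
Y_{i,j}=\mu(x_j)+Z_i(x_j)+\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p,
\end{equation}
with an arbitrary unknown mean function $\mu$. The following is assumed throughout.

\begin{assumption}
The $Z_i$ are i.i.d.\ centered Gaussian processes with covariance kernel $\Gamma$. The errors are i.i.d.\ $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$, and independent of the $Z_i$. The design points in $[0,1]$ satisfy $x_{j+1}-x_j\asymp1/p$ and $\max(x_1,1-x_p)\lesssim1/p$.
\end{assumption}

For the first few FPCs a spectral gap has to be assumed. Let
\[
\K(\gamma;k)=\{\Gamma\in\K(\gamma)\mid\delta_k\ge\delta k^{-3}\}.
\]
Here $\delta>0$ is so small that $\Gamma_0$ satisfies $\delta_k\ge2\delta k^{-3}$ for all $k$. For $\gamma>3$ we also take it so small that, by \eqref{eq:gap}, $\K(\gamma;k)=\K(\gamma)$ for $k\ge k_0$. Define
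\begin{align*}
k_*&=\min\big(n^{\frac1{2\gamma-4}},(np^2)^{\frac1{2\gamma}},p\big),&
\beta_k&=n^{-1/2}(k^{-2}+p^{-1})+p^{-\gamma},\\
h_*&=\max\big(n^{-\frac1{2\gamma-3}},(np^2)^{-\frac1{2\gamma+1}},p^{-1}\big),&
\rho&=n^{-1/2}p^{-1/4}+(np^2)^{-\frac{\gamma-1}{2\gamma+1}}+p^{1-\gamma}.
\end{align*}
The rates for eigenvalues and eigenfunctions are, respectively,
\begin{align}
e_k&=\begin{cases}k^2\beta_k,&k\le k_*,\\ k^{2-\gamma}+k^{-2}h_*^{\gamma-3}+\rho,&k>k_*,\end{cases}\label{eq:ek}\\[1mm]
a_k&=\begin{cases}k^3\beta_k+k^2\Big(\dfrac{\log p}{npk^2}\Big)^{\frac\gamma{2\gamma+1}},&k\le k_*,\\[2mm]
\min\big(1,\ k^{3-\gamma}+k^{-1}h_*^{\gamma-3}+k\rho\big),&k>k_*.\end{cases}\label{eq:ak}
\end{align}
Note that $\beta_k\le3k^{-\gamma}$ for $k\le k_*$, while $\beta_k>k^{-\gamma}$ for $k>k_*$. For bounded $k$ these are the rates of \citet{HW}, since the logarithmic term matters only when $\log(np)\asymp\log p$.

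\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
There is a $c>0$ such that for all sufficiently large $n$ and $p$ and all $k\ge1$,
\[
\inf_{\hat\lambda}\sup_{\Gamma\in\K(\gamma;k)}\Prob\big(|\hat\lambda/\lambda_k-1|\ge c\,e_k\big)\ge c,\qquad
\inf_{\hat\phi}\sup_{\Gamma\in\K(\gamma;k)}\Prob\big(\dinf(\hat\phi,\phi_k)\ge c\,a_k\big)\ge c,
\]
where the infima range over all estimators in model \eqref{eq:model}. If $2\le\gamma\le3$, the second bound holds with $\min(1,k^3\beta_k)$ in place of $a_k$.
\end{theorem}

\subsection{Upper bounds}

Our estimators are built from the following linear estimator of $\Gamma$. Let $1/h$ be an integer and $h\ge C_0/p$, with a sufficiently large constant $C_0$. Divide $[0,1]$ into cells of length $h$, and each cell into thirds. On each cell, let $U_i$ and $V_i$ be the least squares polynomials of degree $\lceil\gamma\rceil$ fitted to the data of the $i$-th curve in the first and in the second third, respectively. Let $W_i$ be the average of its data in the last third. With $\ecov$ the unbiased empirical covariance over the curves, set for $x\le y$
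\begin{equation}\label{eq:est}
\hat\Gamma_h(x,y)=\ecov\big(U(x),U(y)\big)+1_{\{x,y\text{ in the same cell}\}}\,\ecov\big(W-U(x),\,U(y)-V(y)\big),
\end{equation}
and extend by symmetry. Like the estimator of \citet{BH}, $\hat\Gamma_h$ does not smooth across the diagonal and does not involve $\sigma$. In addition, its kink depends only on products of two local differences, which have small variance. Below, the bandwidth $\langle h_0\rangle$ associated with a number $h_0\ge1/p$ is $1/\lfloor(C_0h_0)^{-1}\rfloor$.

\medskip\noindent\emph{Orders $k\le k_*$.} Split the curves into two halves. Let $(\hat\lambda_k,\tilde\phi_k)$ be the $k$-th eigenpair of \eqref{eq:est}, computed from the first half with $h=\langle\beta_k^{1/\gamma}\rangle$. Let $\hat T'$ be the operator of \eqref{eq:est}, computed from the second half with bandwidth
\[
h'=\begin{cases}\big\langle\max\{p^{-1},\min(b_k,p^{-1}\log p)\}\big\rangle,&k^2\le p,\\ \big\langle\min(k^{-1},p^{-1}\log p)\big\rangle,&k^2>p,\end{cases}
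\qquad b_k=\Big(\frac{\log p}{npk^2}\Big)^{\frac1{2\gamma+1}}.
\]
Set $\hat\phi_k=\hat T'\tilde\phi_k/\hat\lambda_k$. If there are fewer than $k$ positive eigenvalues, both estimates are set to $0$.

\medskip\noindent\emph{Orders $k>k_*$.} Take
\[
h_1=\big\langle\max\{p^{-1},\min(p^{-1/2},(np^2)^{-\frac1{2\gamma+1}})\}\big\rangle,\qquad h_2=\big\langle h_*^{\frac{\gamma-3}{\gamma-2}}\big\rangle,\qquad h_3=\langle h_*\rangle.
\]
Let $\hat\Gamma$ minimize over $G\in\K(\gamma)$ the convex criterion
\begin{equation}\label{eq:crit}
\Lambda(G)=\frac{\|J_1(G-\hat\Gamma_{h_1})\|_{-1}}{\rho}+\frac{|G-\hat\Gamma_{h_2}|_2}{h_*^{\gamma-3}}+\sum_{3\le r<\gamma}\frac{\|J_r(G-\hat\Gamma_{h_3})\|_{-1}}{h_*^{\gamma-r}},
\end{equation}
where derivatives and $|\cdot|_2$ are evaluated on each polynomial piece separately. A measurable minimizer exists because $\K(\gamma)$ is compact for $|\cdot|_s$, $s<\gamma$. For all $k>k_*$, let $(\hat\lambda_k,\hat\phi_k)$ be the $k$-th eigenpair of this one kernel $\hat\Gamma$.

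\begin{theorem}\label{th:upper}
These estimators satisfy
\[
\lim_{C\to\infty}\limsup_{n,p\to\infty}\ \sup_{k\ge1}\ \sup_{\Gamma\in\K(\gamma;k)}\Prob\Big(\frac{|\hat\lambda_k/\lambda_k-1|}{e_k}+\frac{\dinf(\hat\phi_k,\phi_k)}{a_k}\ge C\Big)=0.
\]
For the orders above $k_*$ the bound holds simultaneously: for sufficiently large $n$ and $p$,
\begin{equation}\label{eq:simult}
\sup_{\Gamma\in\K(\gamma)}\E\Big[\sup_{k>k_*}\Big(\frac{|\hat\lambda_k/\lambda_k-1|}{e_k}+\frac{\dinf(\hat\phi_k,\phi_k)}{a_k}\Big)\Big]\lesssim1.
\end{equation}
\end{theorem}

As $n,p\to\infty$ we have $k_*\to\infty$, $k_*\rho\to0$, $\sup_{k\le k_*}a_k\to0$ and $\sup_ke_k\to0$. The two theorems therefore give the following.

\begin{corollary}\label{cor:number}
Let $n,p\to\infty$ and $k=k_{n,p}$. For $\gamma>3$, an estimator of $\phi_k$ which is uniformly consistent over $\K(\gamma;k)$ exists if and only if $k\rho\to0$, and $\lambda_k$ can be estimated consistently in relative error however fast $k$ grows. For $2\le\gamma\le3$, uniformly consistent estimation of $\phi_k$ requires $k=o(\min\{n^{1/2},(np^2)^{1/6},p^{\gamma/3}\})$.
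\end{corollary}

\begin{remark}[Relation to earlier rates]
The part $kn^{-1/2}(1+k^2/p)$ of \eqref{eq:ak} agrees with the spectral identification term of \citet{YY} for eigenvalues of order $k^{-2}$. On $\K(\gamma)$ it is attained in the supremum norm, but it governs the rate only up to $k_*$. This does not contradict the known lower bounds, whose classes permit rotations of neighbouring FPCs which $\K(\gamma)$ excludes. The transition at $\gamma=3$ is discontinuous. For $n=p$, the limiting order in Corollary~\ref{cor:number} is at most $n^{1/2}$ at $\gamma=3$, and it is $n^{3/4}$ for every $\gamma>3$.
\end{remark}

\begin{remark}[Scope]
The estimators depend on $\gamma$, and $\hat\Gamma$ also on $L$ and $\kappa$. Processes pinned at an endpoint, such as standard Brownian motion, and processes with differentiable paths are not covered. Some distributional assumption is needed for the fast rates. If each curve is multiplied by an independent random factor $\xi$ of unknown law, every $\lambda_k$ is proportional to $\E\xi^2$, which cannot be estimated faster than at the rate $n^{-1/2}$.
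\end{remark}

\section{Proofs}\label{sec:proofs}

We use the following standard facts, for $\omega\ge1$ and $0\le r\le s\le t$:
\begin{equation}\label{eq:interp}
\begin{gathered}
\omega^{-s}|f|_s\lesssim\omega^{-r}|f|_r+\omega^{-t}|f|_t,\\
\omega^{-1}\|f\|_\infty\lesssim\|f\|_{-1}+\omega^{-1-s}|f|_s,\qquad\|gf\|_{-1}\lesssim|g|_1\|f\|_{-1}.
\end{gathered}
\end{equation}
The first is the interpolation inequality, valid on $[0,1]$ and on the triangles. The second is the first applied to $\int_0^xf$, and the third is integration by parts. Further, let $0<s\le2$ and let $f$ be defined on any subinterval of $[0,1]$. Extending $f$ and mollifying at scale $1/\omega$ gives a function $\tilde f$ with
\begin{equation}\label{eq:moll}
\|f-\tilde f\|_\infty+\omega^{-1}\|\tilde f'-1_{\{s>1\}}f'\|_\infty+\omega^{-2}|\tilde f|_2\lesssim\omega^{-s}|f|_s.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:wkb}}

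Every $\nu$ in the dual $H^*$ of $H^1$ has the form $\nu(f)=u_0f(0)+\int uf'$, and $\|\nu\|_*\asymp|u_0|+\|u\|$. For a measure, $u_0=\nu([0,1])$ and $u(x)=\nu((x,1])$. For a continuous symmetric kernel with $|G|_2<\infty$, the function $T_G\nu(x)=\nu(G(x,\cdot))$ satisfies
\begin{equation}\label{eq:deriv}
(T_G\nu)'=u_0\,G_1(\cdot,0)+(J_1G)\,u+T_{G_{12}}u,
\end{equation}
as is seen by splitting the integral at $x$. Hence
\begin{equation}\label{eq:form}
|\nu(T_G\nu)|\lesssim|G|_2\,\|\nu\|_*^2=|G|_2\;\nu(T_{\Gamma_0}\nu).
\end{equation}
Since $L_2$ is dense in $H^*$, it follows for $\Gamma\in\K(\gamma)$ that $\nu(T\nu)\asymp\|\nu\|_*^2$. This has three consequences. First, $\lambda_k\asymp k^{-2}$ by the min-max principle. Second, $v\asymp1$, by taking $u_0=0$ and letting $u$ concentrate at a point. Third, $T\colon H^*\to H^1$ has a uniformly bounded inverse, by the Lax--Milgram lemma.

\begin{lemma}\label{le:inv}
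Let $f\in H^1$, and let $T^{-1}f$ be represented by $(u_0,u)$.
\begin{enumerate}
\item[(i)] If $f'$ has bounded variation, then $T^{-1}f$ is a measure with total variation at most a constant times $\mathrm V(f):=|f|_1+\mathrm{TV}(f')$.
\item[(ii)] For $0\le s\le\gamma-2$ we have $|u_0|+|u|_s\lesssim|f|_{s+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|u_0|+\|u\|\lesssim|f|_1$, and by \eqref{eq:deriv},
\[
vu=f'-u_0\Gamma_1(\cdot,0)-T_{\Gamma_{12}}u.
\]
By symmetry $\Gamma_{12}$ is continuous across the diagonal, so it is Lipschitz on the square. Thus $|T_{\Gamma_{12}}u|_1\lesssim\|u\|$. This proves (ii) for $s\le1$. It also bounds the variation of $u$, which gives (i) after an integration by parts. For any kernel $G$, the identity $(T_Gu)'(x)=(G(x,x-)-G(x,x+))u(x)+T_{G_1}u(x)$ shows by induction that $|T_Gu|_s\lesssim|G|_s|u|_{(s-1)_+}$. So (ii) for $s-1$ implies (ii) for $s$.
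\end{proof}

Set $\cL y=-(y'/v)'$ and, for given $\omega\ge1$,
\[
[f]=\sup_x\Big|\int_0^xf\,v^{1/4}e^{\mathrm i\omega\theta}\Big|.
\]

\begin{lemma}\label{le:ode}
Let $f$ be bounded and let $y$ solve $\omega^{-2}y=T(y+f)$. Assume that $f=0$ or $\gamma\ge4$. Then
\begin{equation}\label{eq:ode}
\|\cL y-\omega^2(y+f)\|_\infty\lesssim\omega^{1-\gamma_0}\|y\|_\infty,\qquad|y'(0)|+|y'(1)|\lesssim\|y\|_\infty.
\end{equation}
With $z_0=v(0)^{-1/4}y(0)$ we have
\begin{equation}\label{eq:duh}
\|y-z_0v^{1/4}\cos\omega\theta\|_\infty+\|y'/\omega+z_0v^{3/4}\sin\omega\theta\|_\infty\lesssim\omega[f]+\omega^{-\gamma_0}\|y\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $m=y+f$. By Lemma~\ref{le:inv}(i),
\begin{equation}\label{eq:dual}
|\ip gm|=|(T^{-1}g)(Tm)|\lesssim\omega^{-2}\,\mathrm V(g)\,\|y\|_\infty.
\end{equation}
As $y'=\omega^2T_{\Gamma_1}m$, the choices $g=\Gamma_1(0,\cdot)$ and $g=\Gamma_1(1,\cdot)$ give the second bound in \eqref{eq:ode}.

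From $(Tm)''=-vm+T_{\Gamma_{11}}m$ we get
\[
\cL Tm=m+T_Km,\qquad K(x,\cdot)=-\frac{\Gamma_{11}(x,\cdot)}{v(x)}+\frac{v'(x)\,\Gamma_1(x,\cdot)}{v(x)^2}.
\]
We have $\Gamma_1(x,x+)-\Gamma_1(x,x-)=v(x)$. Differentiating this along the diagonal, and using the continuity of $\Gamma_{12}$, shows that the corresponding jump of $\Gamma_{11}$ is $v'(x)$. Hence $K$ is continuous. So $K(x,\cdot)$ is a bounded multiple of $|\cdot-x|$ plus a function with bounded norm $|\cdot|_{1+\gamma_0}$. By \eqref{eq:moll}, $K(x,\cdot)=g_0+g_1$ with $\|g_0\|_\infty\lesssim\omega^{-1-\gamma_0}$ and $\mathrm V(g_1)\lesssim\omega^{1-\gamma_0}$, and for $\gamma\ge4$ we may take $g_0=0$. Now \eqref{eq:dual} gives $\|T_Km\|_\infty\lesssim\omega^{-1-\gamma_0}\|y\|_\infty$, which is the first bound in \eqref{eq:ode}.

Substitute $y=v^{1/4}\,z\circ\theta$. Then $\cL y=v^{1/4}(-z''+qz)\circ\theta$, where $q$ is bounded because $|v|_2\lesssim1$. Thus
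\[
(z''+\omega^2z)\circ\theta=-\omega^2v^{-1/4}f+\cO(\omega^{1-\gamma_0}\|y\|_\infty),\qquad z(0)=z_0,\quad z'(0)=\cO(\|y\|_\infty).
\]
Variation of constants yields
\[
z(\theta(x))=z_0\cos\omega\theta(x)-\omega\int_0^x\sin\big(\omega\theta(x)-\omega\theta(t)\big)\,v(t)^{1/4}f(t)\,\mathrm dt+\cO(\omega^{-\gamma_0}\|y\|_\infty),
\]
and the corresponding formula for $z'/\omega$. This proves \eqref{eq:duh}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:wkb}]
For bounded $k$ the first claim is trivial, since $\|\phi_k\|_\infty\le L/\lambda_k$. For large $k$ apply Lemma~\ref{le:ode} with $y=\phi_k$, $f=0$ and $\omega=\omega_k:=\lambda_k^{-1/2}\asymp k$. By \eqref{eq:duh}, $\|\phi_k\|_\infty\asymp|z_0|$. Since $\int v^{1/2}\cos^2\omega\theta=\ell/2+\cO(1/\omega)$, for a suitable sign of $\phi_k$ we obtain
\begin{equation}\label{eq:wkb}
\phi_k=\sqrt{2/\ell}\,v^{1/4}\cos\omega\theta+\cO(\omega^{-\gamma_0}),\qquad
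\phi_k'/\omega=-\sqrt{2/\ell}\,v^{3/4}\sin\omega\theta+\cO(\omega^{-\gamma_0}).
\end{equation}
As $\phi_k'(1)=\cO(1)$, the number $\ell\omega_k/\pi$ is within $\cO(k^{-\gamma_0})\le1/4$ of an integer. This number varies continuously along the segment from $\Gamma_0$ to $\Gamma$, which lies in $\K(\gamma)$. So the integer is the same as for $\Gamma_0$, namely $k-1$. This proves the first claim. For large $k$ it implies $|\omega_j-\omega_k|\gtrsim|j-k|$ for all $j$, and hence \eqref{eq:gap}.
\end{proof}

We record a consequence. Suppose that \eqref{eq:gap} holds, and let
\[
R=\sum_{j\ne k}(\lambda_k-\lambda_j)^{-1}\phi_j\otimes\phi_j
\]
be the reduced resolvent. Since the $\phi_j$ are uniformly bounded, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:RT}
\frac{\lambda_j}{|\lambda_j-\lambda_k|}\lesssim\frac{k^2}{|j^2-k^2|},\qquad\|RTf\|_\infty\lesssim k\,\|f\|.
\end{equation}

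\subsection{Proof of Theorem~\ref{th:stab}}

First let $\gamma\le4$. By \eqref{eq:interp},
\[
\|\tilde\theta-\theta\|_\infty=\big\|J_1\Delta/(\tilde v^{1/2}+v^{1/2})\big\|_{-1}\lesssim\|J_1\Delta\|_{-1},\qquad\|\tilde v-v\|_\infty\lesssim k\|J_1\Delta\|_{-1}+k^{1-\gamma}.
\]
So \eqref{eq:stab} follows from Proposition~\ref{pr:wkb}.

Now let $\gamma>4$, so that $\gamma_0=1$. The segment from $\Gamma$ to $\tilde\Gamma$ lies in $\K(\gamma)$, and along it the $k$-th eigenvalue $\lambda=\omega^{-2}$ is simple. Hence the $k$-th eigenpair $(\lambda,\phi)$ is continuously differentiable along the segment in $\mathbb R\times L_2$, with derivative $(\ip{T_\Delta\phi}\phi,RT_\Delta\phi)$. We fix a kernel on the segment, let $T,R,v,\theta$ refer to it, and define the seminorm
\[
N(f)=\omega^{-1}\|Rf\|_\infty+\omega^2|\ip f\phi|.
\]
Since $\Delta_{12}$ is continuous, $J_2\Delta=(J_1\Delta)'$, and so $\omega^{-1}\|J_2\Delta\|_{-1}\lesssim\|J_1\Delta\|_{-1}+\omega^{-\gamma}$ by \eqref{eq:interp}. It therefore suffices to prove that
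\begin{equation}\label{eq:goal}
N(T_\Delta\phi)\lesssim S:=\omega^{2-\gamma}+\omega^{-2}|\Delta|_2+\sum_{1\le r<\gamma}\omega^{1-r}\|J_r\Delta\|_{-1}.
\end{equation}

\medskip\noindent\emph{Step 1: Resolvent bounds.} The identity $\lambda Rf=f-\ip f\phi\phi+RTf$ and \eqref{eq:RT} give
\begin{equation}\label{eq:N0}
N(f)\lesssim\omega^2\|f\|_\infty,\qquad N(\lambda f)\lesssim N(Tf)+\omega^{-1}\|f\|_\infty.
\end{equation}
We claim that for bounded $f$,
\begin{equation}\label{eq:N1}
N(Tf)\lesssim[f]+\omega^{-1}\textstyle\int|f|.
\end{equation}
By \eqref{eq:wkb}, $|\ip f\phi|$ is bounded by the right side, and hence so is $[f_0]$ for $f_0=f-\ip f\phi\phi$. The function $y=RTf$ solves $\lambda y=T(y+f_0)$. By \eqref{eq:duh} and \eqref{eq:wkb}, it equals a multiple of $\phi$ plus $\cO(\omega[f_0]+\omega^{-1}\|y\|_\infty)$. Since $y\perp\phi$ and $\omega$ is large, $\|y\|_\infty\lesssim\omega[f_0]$, which proves \eqref{eq:N1}. Letting $f$ tend to a point mass at $x$, we also get $N(T\delta_x)\lesssim1$.

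\medskip\noindent\emph{Step 2: Smooth and modulated functions.} Let $0<s\le\gamma-1$. For $m=1,2$,
\begin{equation}\label{eq:osc}
\sup_x\Big|\int_0^xg\,e^{\mathrm im\omega\theta}\Big|\lesssim\omega^{-1}\|g\|_\infty+\omega^{-s}|g|_s.
\end{equation}
To see this, take $\theta$ as the variable of integration, noting that $|\theta'|_{\gamma-1}\lesssim1$, and integrate by parts $\lceil s\rceil-1$ times. The boundary terms are bounded by \eqref{eq:interp}. For the remaining integral use that Fourier integrals of a H\"older function of order $s'\le1$ are $\cO(\omega^{-s'})$.

We deduce two bounds. The first is
\begin{equation}\label{eq:Na}
N(f)\lesssim1_{\{s>2\}}|f|_1+\omega^{2-s}|f|_s.
\end{equation}
For $s\ge2$, write $T^{-1}f=(u_0-u(0))\delta_0+u(1)\delta_1-u'$, with point masses $\delta_0,\delta_1$. By Lemma~\ref{le:inv}(ii) and Step~1, $N(f)\lesssim|f|_1+[u']+\omega^{-1}|f|_2$. For $s=2$ this is $\cO(|f|_2)$. For $s>2$, \eqref{eq:osc} gives $[u']\lesssim\omega^{-1}|f|_2+\omega^{2-s}|f|_s$, and \eqref{eq:interp} gives $\omega^{-1}|f|_2\lesssim|f|_1+\omega^{1-s}|f|_s$. For $s<2$, split $f$ by \eqref{eq:moll} and use \eqref{eq:N0} and the case $s=2$.

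The second bound is, for $\psi=\phi$ or $\psi=\phi'/\omega$,
\begin{equation}\label{eq:Nb}
N(\lambda\,\alpha\psi)\lesssim\|\alpha\|_{-1}+\omega^{-s}|\alpha|_s.
\end{equation}
By Step~1 the left side is $\cO([\alpha\psi]+\omega^{-1}\|\alpha\|_\infty)$. Insert \eqref{eq:wkb} into $[\alpha\psi]$. Up to $\cO(\omega^{-1}\|\alpha\|_\infty)$, this leaves integrals of $\alpha w$ and of $\alpha we^{2\mathrm i\omega\theta}$, where $w$ is a power of $v$. Now \eqref{eq:interp} and \eqref{eq:osc} give \eqref{eq:Nb}.

\medskip\noindent\emph{Step 3: Expansion of $T_\Delta\phi$.} By \eqref{eq:ode}, $\phi=\lambda\cL\phi+g$ with $\|g\|_\infty\lesssim\omega^{-2}$. Green's formula gives
\begin{equation}\label{eq:green}
\int_a^bf\phi=\lambda\Big[\frac{f'\phi-f\phi'}v\Big]_a^b+\lambda\int_a^b(\cL f)\,\phi+\int_a^bfg.
\end{equation}
Write $\gamma=2M+s_0$ with $M$ an integer and $0<s_0\le2$. Let $\cL$ act on the second argument of $\Delta$. On each of the intervals $[0,x]$ and $[x,1]$, apply \eqref{eq:green} successively to $f=\cL^m\Delta(x,\cdot)$ for $m=0,\dots,M-1$. The last function $f=\cL^M\Delta(x,\cdot)$ has $|f|_{s_0}\lesssim1$. Applying \eqref{eq:green} to its mollification \eqref{eq:moll} gives
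\[
\int_a^bf\phi=\lambda\big[(1_{\{s_0>1\}}f'\phi-f\phi')/v\big]_a^b+\cO(\omega^{-s_0}).
\]
Define $D_{2m}=-v^{-1}\cL^m$ and $D_{2m+1}=v^{-1}\partial\cL^m$, again acting on the second argument. Put $\psi_{2m}=\phi'/\omega$, $\psi_{2m+1}=\phi$ and $\alpha_r(x)=D_r\Delta(x,x-)-D_r\Delta(x,x+)$. We have shown that, uniformly on $[0,1]$,
\begin{equation}\label{eq:expand}
\begin{split}
T_\Delta\phi={}&\sum_{0\le r<\gamma}\omega^{-r-1}\Big(\alpha_r\psi_r+\psi_r(1)D_r\Delta(\cdot,1)-\psi_r(0)D_r\Delta(\cdot,0)\Big)\\
&+\sum_{0\le m<M}\lambda^mT_{\cL^m\Delta}\,g+\cO(\omega^{-\gamma}).
\end{split}
\end{equation}
Since $|1/v|_{\gamma-1}\lesssim1$, we have $|D_r\Delta|_s\lesssim|\Delta|_{r+s}$ for $0\le s\le\gamma-\max(r,1)$.

\medskip\noindent\emph{Step 4: Each term of \eqref{eq:expand} has seminorm $\cO(S)$.} For the remainder this follows from \eqref{eq:N0}. Note also that $\omega^{-s}|\Delta|_s\lesssim S$ for $2\le s\le\gamma$, by \eqref{eq:interp}.

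\emph{Terms with $g$.} For $m\ge1$, \eqref{eq:N0} gives the bound $\omega^{-2m}|\Delta|_{2m}$. For $m=0$ we have $(T_\Delta g)''=-(J_1\Delta)g+T_{\Delta_{11}}g$, so $|T_\Delta g|_2\lesssim\omega^{-2}|\Delta|_2$, and \eqref{eq:Na} applies with $s=2$.

\emph{Boundary terms.} For $r\ge1$, \eqref{eq:Na} with $s=\gamma-r$ gives the bound $1_{\{\gamma-r>2\}}\omega^{-r-1}|\Delta|_{r+1}+\omega^{1-\gamma}$. For $r=0$, \eqref{eq:ode} shows that $\psi_0(0)$ and $\psi_0(1)$ are $\cO(1/\omega)$. Then \eqref{eq:Na} with $s=\gamma-1$ gives the bound $\omega^{-2}|\Delta|_1+\omega^{1-\gamma}$.

\emph{Diagonal terms.} We have $\alpha_0=0$. For $r\ge1$, $\alpha_r=\sum_{i=1}^rc_{r,i}J_i\Delta$ with bounded functions $c_{r,i}$, where $c_{r,r}$ is a power of $v$ up to sign. By \eqref{eq:Nb} with $s=\gamma-r$ and by \eqref{eq:interp},
\[
N(\omega^{-r-1}\alpha_r\psi_r)\lesssim\omega^{1-r}\|J_r\Delta\|_{-1}+\sum_{1\le i<r}\omega^{-i}\|J_i\Delta\|_\infty+\omega^{1-\gamma}\lesssim S.
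\]
This proves \eqref{eq:goal} and the theorem.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We take $\mu=0$ and compare $\Gamma_0$ with kernels $\Gamma_0+\Delta$. In this proof $\lambda_j,\phi_j$ belong to $\Gamma_0$, and $(\tilde\lambda,\tilde\phi)$ is the $k$-th eigenpair of $\Gamma_0+\Delta$, with $\ip{\tilde\phi}{\phi_k}\ge0$. Put $D=\|\tilde\phi-\phi_k\|$, so that $D\le\dinf(\tilde\phi,\phi_k)$.

Each $\Delta$ below satisfies $|\Delta|_\gamma\lesssim c_0$ for a small constant $c_0$. Then $\Gamma_0+\Delta\in\K(\gamma)$ by \eqref{eq:form}. The gap condition holds automatically for $k\ge k_0$, and by Weyl's inequality for $k<k_0$. It suffices to treat each term of the rates separately. By \citet[Theorem 2.2]{Tsy}, the distance between two hypotheses is a lower bound if their Kullback--Leibler divergence is bounded.

\medskip\noindent\emph{Divergence.} Write $\mathbf G=(G(x_j,x_l))_{j,l}$, let $\Sigma=\mathbf\Gamma_0+\sigma^2I$, and let $\cI(G)$ be the Frobenius norm of $\Sigma^{-1/2}\mathbf G\Sigma^{-1/2}$. By \eqref{eq:form}, $\Sigma+\mathbf\Delta\ge\Sigma/2$. So the divergence of the alternative from the hypothesis $\Gamma_0$ is $\cO(n\,\cI(\Delta)^2)$. Since $\Gamma_0$ is the reproducing kernel of $H^1$, the map $f\mapsto\Sigma^{-1/2}(f(x_j))_j$ is a contraction from $H^1$ to $\mathbb R^p$. Together with $\Sigma\ge\sigma^2I$ this gives
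\begin{equation}\label{eq:info}
\cI(G)\le\|G\|_{H^1\otimes H^1},\qquad\cI(G)^2\lesssim\sum_{j,l}G(x_j,x_l)^2,\qquad\cI(f\otimes g)^2\lesssim\|f\|_{H^1}^2\sum_jg(x_j)^2.
\end{equation}

\medskip\noindent\emph{Separation.} Let $j\in\{k,k+1\}$, and suppose that for some $\eta>0$,
\begin{equation}\label{eq:sep}
\|T_\Delta\phi_k\|+\|T_\Delta\phi_{k+1}\|\lesssim\eta,\qquad|\ip{T_\Delta\phi_k}{\phi_j}|\gtrsim\eta.
\end{equation}
For $i=k,k+1$ we have
\[
(\tilde\lambda-\lambda_i)\ip{\tilde\phi}{\phi_i}=\ip{\tilde\phi}{T_\Delta\phi_i}=\ip{T_\Delta\phi_k}{\phi_i}+\cO(D\eta).
\]
Let $c_1$ be small in terms of the constants in \eqref{eq:sep}, and suppose that $D\le c_1$. The case $i=k$ gives $|\tilde\lambda-\lambda_k|\lesssim\eta$, and also the reverse bound if $j=k$. If $j=k+1$, the case $i=k+1$ then gives $\eta\lesssim(k^{-3}+\eta)D$. Hence
\begin{equation}\label{eq:sep2}
\begin{aligned}
|\tilde\lambda/\lambda_k-1|&\gtrsim k^2\eta&&\text{if }j=k\text{ and }D\le c_1,\\
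D&\gtrsim\min(1,k^3\eta)&&\text{if }j=k+1.
\end{aligned}
\end{equation}
Fix a smooth function $\chi\ge0$ with maximum $1$ and support in $(0,1)$, and let $\chi_I$ be its affine copy on an interval $I$.

\medskip\noindent\emph{Step 1: Perturbations of rank at most two.} This step adapts the rotation and interpolation hypotheses of \citet{BPRR} and \citet{HW}. Let
\[
\Delta=\eta\,\big(w\phi_k\otimes w\phi_j+w\phi_j\otimes w\phi_k\big),
\]
where $0\le w\le1$, and $w\ge1/2$ on a set of measure $\gtrsim1$. For $t<1$ the set $\{|\phi_i|\le t\}$ has measure at most $t$, so $\int w\phi_i^2\gtrsim1$ for all $i$. As $\ip{T_\Delta\phi_k}{\phi_j}\ge\eta\int w\phi_k^2\int w\phi_j^2$, condition \eqref{eq:sep} holds. We make two choices.
\begin{itemize}
\item Take $w=1$ and $\eta=c_0\min\{k^{-\gamma},n^{-1/2}(k^{-2}+p^{-1})\}$. By \eqref{eq:info}, $\cI(\Delta)\lesssim\eta\min(k^2,p)\lesssim n^{-1/2}$.
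\item Take $w=\sum_I\chi_I$, summed over the intervals between consecutive design points, and $\eta=c_0\min(k^{-\gamma},p^{-\gamma})$. Then $\cI(\Delta)=0$.
\end{itemize}
In both cases $|\Delta|_\gamma\lesssim c_0$. The bound $D\le2\sqrt2\|T_\Delta\|/\delta_k$ of \citet[Lemma 4.3]{Bosq} gives $D\lesssim c_0$, so $D\le c_1$. The larger of the two values of $\eta$ has order $\min(k^{-\gamma},\beta_k)$. Thus \eqref{eq:sep2} yields the terms $k^2\beta_k$ and $k^3\beta_k$ for $k\le k_*$, and the terms $k^{2-\gamma}$ and $k^{3-\gamma}$ for $k>k_*$.

If $2\le\gamma\le3$, replace $k^{-\gamma}$ by $k^{-3}$ in both choices. Then the gap condition holds for all $k$ by Weyl's inequality, and the last claim of the theorem follows.

\medskip\noindent\emph{Step 2: Perturbations of the jumps.} Let $k>k_*$, so that $k$ is large. Take disjoint intervals $I\subset[0,1/3]$ of common length $h$ and total length $\gtrsim1$. For $r\in\{1,3\}$ let
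\[
\Delta(x,y)=A\,|x-y|^r\sum_I\chi_I(x)\chi_I(y).
\]
Then $|\Delta|_\gamma\lesssim Ah^{r-\gamma}$, the jumps of order less than $r$ vanish, and $J_r\Delta=-2\,r!\,A\sum_I\chi_I^2$. The weak derivative $\partial_2^{r+1}\Delta(x,\cdot)$ consists of a mass $-J_r\Delta(x)$ at $x$ and a function with total variation $\cO(A/h)$. Integration by parts therefore gives, for $i=k,k+1$,
\[
T_\Delta\phi_i=\pm(\pi(i-1))^{-r-1}\big((J_r\Delta)\,\phi_i+\cO(A/(kh))\big).
\]
Moreover $\int(J_r\Delta)\phi_k\phi_j=\int J_r\Delta(x)\cos(\pi(j-k)x)\,\mathrm dx+\cO(A/(kh))$, and this cosine is at least $1/2$ on $[0,1/3]$. So if $kh$ exceeds a large constant, \eqref{eq:sep} holds for both values of $j$ with $\eta=Ak^{-r-1}$. We claim that then
\begin{equation}\label{eq:sep3}
|\tilde\lambda/\lambda_k-1|\gtrsim Ak^{1-r},\qquad D\gtrsim\min(1,Ak^{2-r}).
\end{equation}
By Proposition~\ref{pr:wkb}, $D\lesssim k^{-\gamma_0}+k\|J_1\Delta\|_\infty$. So \eqref{eq:sep2} proves the claim, except for the eigenvalue when $r=1$ and $kA\gtrsim1$. In that case $1-\tilde\ell\gtrsim A\gtrsim1/k$, and the claim follows directly from the expansion of $\tilde\lambda$ in Proposition~\ref{pr:wkb}.

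We use four choices, with $A=c_0h^{\gamma-r}$ in the first three.
\begin{itemize}
\item $r\in\{1,3\}$ and $h\asymp1/p$, with intervals which avoid the design. Then $\cI(\Delta)=0$.
\item $r\in\{1,3\}$ and $h=(np^2)^{-1/(2\gamma+1)}$. This is needed only if $h\ge1/p$, and then $\cI(\Delta)^2\lesssim p^2h^{2\gamma+1}=1/n$ by the second bound in \eqref{eq:info}.
\item $r=3$ and $h=n^{-1/(2\gamma-3)}$. Here $\Delta$ is twice continuously differentiable on the square, and $\cI(\Delta)^2\lesssim h^{2\gamma-3}=1/n$ by the first bound in \eqref{eq:info}.
\item $r=1$, $h=1/3$ and $A=c_0n^{-1/2}p^{-1/4}$. Let $\vartheta(t)=|t|$ for $|t|\ge p^{-1/2}$, and $\vartheta(t)=(p^{1/2}t^2+p^{-1/2})/2$ otherwise. Split $|x-y|$ into $\vartheta(x-y)$ and a remainder. We have $\int(\vartheta'')^2\lesssim\sqrt p$. The remainder is at most $p^{-1/2}$ in modulus and is non-zero at $\cO(p^{3/2})$ pairs of design points. Applying the first two bounds in \eqref{eq:info} to the two parts gives $\cI(\Delta)^2\lesssim A^2\sqrt p\le1/n$.
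\end{itemize}
If $kh$ is bounded in one of the first three choices, then $Ak^{1-r}\lesssim k^{1-\gamma}$, and the term is covered by Step~1. In all other cases \eqref{eq:sep3} applies. This gives all terms of $e_k$ and $a_k$ which involve $\rho$ or $h_*$.

\medskip\noindent\emph{Step 3: The logarithmic term.} Let $k\le k_*$ and $h=b_k$. The remaining term is $k^2h^\gamma=k(\log p/(nph))^{1/2}$, and we may assume that it exceeds $k^3\beta_k$. This implies $1\le ph\le\log p$ and $k\le(\log p)^\gamma$. Take $\lfloor1/h\rfloor$ disjoint intervals $I$ of length $h$, and let
\[
\Delta_I=\eta\,(\phi_k\otimes\chi_I+\chi_I\otimes\phi_k),\qquad\eta=c_0h^\gamma.
\]
Then $|\Delta_I|_\gamma\lesssim c_0$, and by \eqref{eq:info} each divergence is $\cO(n\eta^2k^2ph)=\cO(c_0^2\log p)$. Since $\|T_{\Delta_I}\|\le2\eta\sqrt h$, we have $|\tilde\lambda-\lambda_k|+D\lesssim k^3\eta\sqrt h=o(\eta)$. Hence, uniformly on $[0,1]$,
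\[
\tilde\lambda(\tilde\phi-\phi_k)=T_{\Delta_I}\phi_k+(\lambda_k-\tilde\lambda)\phi_k+T_{\Gamma_0+\Delta_I}(\tilde\phi-\phi_k)=\eta\,\chi_I+o(\eta).
\]
As $k^2\eta\to0$, the $k$-th eigenfunctions of these kernels and of $\Gamma_0$ have mutual $\dinf$-distances $\gtrsim k^2\eta$. The divergences are at most a small multiple of the logarithm of the number of hypotheses. So \citet[Theorem 2.5]{Tsy} gives the lower bound $k^2h^\gamma$.\qed

\subsection{Proof of Theorem~\ref{th:upper}}

The estimators do not depend on $\mu$, so let $\mu=0$. We use Lemma~\ref{le:cov} of the appendix and the notation $t_h=h^2+1/p$.

\begin{proof}[Proof for $k>k_*$]
We show that $\E\Lambda(\Gamma)\lesssim1$. By Lemma~\ref{le:cov}(iv), the expectation of the first numerator in \eqref{eq:crit} is at most of order
\[
h_1^{\gamma-1}+n^{-1/2}\big(h_1^{1/2}+p^{-1}h_1^{-3/2}\big)\lesssim\rho.
\]
The definition of $h_*$ gives $n^{-1/2}\le h_*^{\gamma-3/2}$ and $n^{-1/2}p^{-1}\le h_*^{\gamma+1/2}$, and hence $(np)^{-1/2}\le h_*^{\gamma-1/2}$. So the same lemma bounds the numerators with $r\ge3$ by $h_*^{\gamma-r}$ in expectation. By Lemma~\ref{le:cov}(v), the expectation of the second numerator is at most of order
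\[
h_*^{\gamma-3}\big(1+h_2^{-2/q}(h_*/h_2)^{3/2}\big).
\]
This is $\cO(h_*^{\gamma-3})$ for large $q$, because $h_*/h_2\asymp h_*^{1/(\gamma-2)}$.

Let $\Delta=\hat\Gamma-\Gamma$. From $\Lambda(\hat\Gamma)\le\Lambda(\Gamma)$ and the triangle inequality,
\[
\|J_1\Delta\|_{-1}\lesssim\rho\,\Lambda(\Gamma),\qquad|\Delta|_2\lesssim h_*^{\gamma-3}\Lambda(\Gamma),\qquad\|J_r\Delta\|_{-1}\lesssim h_*^{\gamma-r}\Lambda(\Gamma)\quad(r\ge3).
\]
For $k>k_*$ we have $k\ge k_0$ and $kh_*\ge1$. So the right side of \eqref{eq:stab} is $\cO(e_k(1+\Lambda(\Gamma)))$, for all these $k$ at once. Also $\dinf(\hat\phi_k,\phi_k)\lesssim1$ by Proposition~\ref{pr:wkb}. This proves \eqref{eq:simult}.
\end{proof}

\begin{proof}[Proof for $k\le k_*$]
All $\Op$-terms below come from moment bounds which are uniform in $k$ and $\Gamma\in\K(\gamma;k)$. On this class \eqref{eq:gap} and \eqref{eq:RT} hold for every $k$. Write $\beta=\beta_k$, $s_j=\lambda_j+t_h$ and $\zeta=h^{(\gamma-3)/2}$. Then $h\to0$ uniformly in $k$, and
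\[
h^\gamma\asymp\beta,\qquad kh\lesssim1,\qquad s_k\asymp k^{-2}+p^{-1}\lesssim\sqrt n\,\beta,\qquad s_j\lesssim(1+k/j)^2s_k.
\]
Let $\Delta=\hat\Gamma_h-\Gamma=B+E+F$ as in Lemma~\ref{le:cov}. By parts (i)--(iii) of that lemma, for fixed $f$ and $q$,
\begin{equation}\label{eq:BF}
\Var\ip Uf\lesssim\sum_js_j\ip f{\phi_j}^2,\qquad\E\|T_{B+F}f\|^2\lesssim\beta^2\|f\|^2,\qquad\E\|T_{B+F}\|\lesssim\beta h^{-1/q}.
\end{equation}
For the last two bounds we used that $\|T_Ff\|^2\le\sum_Ih^2\Theta_I^2\int_If^2$.

\medskip\noindent\emph{Step 1: Weighted bounds.} Let $d_j=|\lambda_j-\lambda_k|$ for $j\ne k$ and $d_k=\delta_k$. Put
\[
\cW=\sum_jd_j^{-1/2}\phi_j\otimes\phi_j,\qquad\eta=\|\cW T_\Delta\cW\|,\qquad\xi_j=\|\cW T_\Delta\phi_j\|,\qquad\tau=\E\|\cW U\|^2.
\]
Write $U=Z+(U-Z)$, and split the sum for $U-Z$ at $j=2k$. Then \eqref{eq:RT} and Lemma~\ref{le:cov}(ii) give
\[
\tau\lesssim(k+k^3t_h)\log(2k)+k^2t_h/h,\qquad\text{so that}\qquad n^{-1/2}\tau\lesssim\beta h^{-3}\log(1/h)\lesssim\zeta.
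\]
We have $\|\cW\|^2\lesssim k^3$ and $\E\ip{T_E\phi_i}{\phi_j}^2\lesssim n^{-1}\Var\ip U{\phi_i}\Var\ip U{\phi_j}$. Bounding the norm of $\cW T_E\cW$ by its Hilbert--Schmidt norm, and taking $q$ large in \eqref{eq:BF}, we get
\begin{equation}\label{eq:xi}
\E\eta\lesssim n^{-1/2}\tau+k^3\beta h^{-1/q}\lesssim\zeta,\qquad\E\xi_j^2\lesssim s_j\tau/n+k^3\beta^2\lesssim(1+k/j)^2\beta\zeta.
\end{equation}

\medskip\noindent\emph{Step 2: The eigenvalue.} We work on the event $\{\eta\le1/4\}$, whose probability tends to one uniformly. There $|\ip{T_\Delta f}f|\le\frac14\sum_jd_j\ip f{\phi_j}^2$. The min-max principle, applied with the spans of $(\phi_j)_{j\le k}$ and $(\phi_j)_{j\ge k}$, gives $|\hat\lambda_k-\lambda_k|\le\delta_k/4$.

Write $\tilde\phi_k=A\phi_k+\psi$ with $\psi\perp\phi_k$, and choose the sign so that $A\ge0$. For all $j$,
\begin{equation}\label{eq:coord}
(\hat\lambda_k-\lambda_j)\ip{\tilde\phi_k}{\phi_j}=A\ip{T_\Delta\phi_k}{\phi_j}+\ip{T_\Delta\psi}{\phi_j}.
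\end{equation}
For $j\ne k$ we have $|\hat\lambda_k-\lambda_j|\ge3d_j/4$. Hence $\|\cW^{-1}\psi\|\le\frac43(\xi_k+\eta\|\cW^{-1}\psi\|)$, and so
\[
\|\cW^{-1}\psi\|\le2\xi_k\le\sqrt{\delta_k}/2,\qquad|\ip{T_\Delta\psi}{\phi_j}|\le2\xi_j\xi_k,\qquad1-A\le\|\psi\|^2\le4\xi_k^2/\delta_k\le1/4.
\]
In particular $1-A=\Op(k^3\beta)$. The case $j=k$ of \eqref{eq:coord} gives
\[
|\hat\lambda_k-\lambda_k|\le|\ip{T_\Delta\phi_k}{\phi_k}|+4\xi_k^2=\Op(\beta),
\]
which is the assertion for the eigenvalue.

\medskip\noindent\emph{Step 3: $\|T\psi\|_\infty=\Op(k\beta)$.} By \eqref{eq:coord},
\[
T\psi=RT\big(A\,T_{B+F}\phi_k-(\hat\lambda_k-\lambda_k)\psi\big)+RT\,T_\Delta\psi+A\,RT\,T_E\phi_k.
\]
The first term is $\Op(k\beta)$ by \eqref{eq:RT} and \eqref{eq:BF}. The second is bounded by a constant times $\sum_{j\ne k}\xi_j\xi_k\lambda_j/d_j$. By \eqref{eq:RT} and \eqref{eq:xi}, this sum has expectation $\cO(\beta\zeta k\log(2k))=\cO(k\beta)$. By \eqref{eq:gauss} in the appendix,
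\[
\E\|RT\,T_E\phi_k\|_\infty\lesssim(s_k/n)^{1/2}\,\E\|RTU\|_\infty.
\]
So it remains to show that $\E\|RTU\|_\infty\lesssim k\sqrt{s_k}$.

Write $RTU=k\sqrt{s_k}\sum_{j\ne k}c_jg_j\phi_j$ with $g_j=\ip U{\phi_j}/\sqrt{s_j}$. By \eqref{eq:BF} the Gaussian sequence $(g_j)$ has a covariance operator of bounded norm on $\ell_2$, and by \eqref{eq:RT},
\[
|c_j|\lesssim\frac k{j\,|j-k|}\le\frac1j+\frac1{|j-k|}.
\]
Replacing each $\phi_j$ by its approximation from Proposition~\ref{pr:wkb} costs $\sum_j|c_j|j^{-\gamma_0}\lesssim1$ in expected supremum norm. Split the resulting series into $j\le k/2$ and $j>k/2$. Each part is bounded by a constant times
\[
\sup_{t\in[0,1]}\Big|\sum_j\pm c_jg_je^{\mathrm i\pi(j-j_0)t}\Big|,\qquad\text{where }|c_j|\lesssim\frac1{|j-j_0|},
\]
with $j_0=0$ and $j_0=k$, respectively. These Gaussian processes have bounded variance, and their increments have variance $\cO(|t-t'|)$. By Dudley's entropy bound their suprema have bounded expectation.

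\medskip\noindent\emph{Step 4: The eigenfunction.} We have
\[
\hat\lambda_k(\hat\phi_k-\phi_k)=(A\lambda_k-\hat\lambda_k)\phi_k+T\psi+(\hat T'-T)\tilde\phi_k,
\]
and the first two terms are $\Op(k\beta)$. Condition on the first half of the sample. Note that $\ip{T\tilde\phi_k}{\tilde\phi_k}\le\lambda_k+\|\cW^{-1}\psi\|^2\lesssim\lambda_k$, that $t_{h'}\lesssim\min(s_k,h')$, and that $\|T_Ff\|_\infty^2\le\sum_Ih'\Theta_I^2\int_If^2$ at bandwidth $h'$. Thus Lemma~\ref{le:cov}(i)--(iii) and \eqref{eq:gauss} bound the conditional expectation of $\|(\hat T'-T)\tilde\phi_k\|_\infty$ by a constant times
\begin{equation}\label{eq:last}
h'^{\,\gamma}+\Big(\frac{s_k}n\Big)^{1/2}\Big(1+\frac{\log p}{ph'}\Big)^{1/2}.
\end{equation}
If $k^2\le p$, then $s_k\asymp k^{-2}$ and $\min(b_k,p^{-1}\log p)\lesssim h'\lesssim p^{-1}+b_k$. So \eqref{eq:last} is $\cO(k\beta+b_k^\gamma)$. If $k^2>p$, then $h'^{\,\gamma}\lesssim kp^{-\gamma}$ and $1+\log p/(ph')\lesssim k^2/p\lesssim k^2s_k$. So \eqref{eq:last} is $\cO(k\beta)$. Dividing by $\hat\lambda_k\asymp k^{-2}$ gives $\|\hat\phi_k-\phi_k\|_\infty=\Op(k^3\beta+k^2b_k^\gamma)=\Op(a_k)$.
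\end{proof}

\appendix

\section{Results on the covariance kernel estimator}

Let $\mu=0$. For Gaussian data, empirical covariances are jointly distributed as averages of $n-1$ i.i.d.\ products of centered variables. If $\xi$ is real, $X$ is a random function, and $(\xi,X)$ is centered Gaussian, then
\begin{equation}\label{eq:gauss}
\E\big\|\ecov(\xi,X)-\operatorname{cov}(\xi,X)\big\|_\infty\lesssim(\Var\xi/n)^{1/2}\,\E\|X\|_\infty.
\end{equation}
To see this, write $X=\xi g+X'$ with $g$ deterministic and $X'$ independent of $\xi$. By Jensen's inequality both summands have expected norm at most $\E\|X\|_\infty$. The first contributes $g$ times a centered empirical variance. Given the $\xi_i$, the contribution of the second is distributed as $(\sum_i\xi_i^2)^{1/2}X'/(n-1)$. We also use that all $L_q$-norms of a quadratic polynomial in Gaussian variables are equivalent.

Write $\hat\Gamma_h-\Gamma=B+E+F$, where $B$ is the bias, and $E$ and $F$ are the centered versions of the first and second terms in \eqref{eq:est}. For a cell $I$ put $\Theta_I=\sup_{I\times I}|F|$. Recall that $t_h=h^2+1/p$.

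\begin{lemma}\label{le:cov}
For $\Gamma\in\K(\gamma)$, $h\ge C_0/p$ and fixed $q\ge2$, the following hold.
\begin{enumerate}
\item[(i)] On each piece, the derivatives of $B$ of order $r$ are $\cO(h^{\gamma-r})$, for $0\le r<\gamma$.
\item[(ii)] $\Var\ip{U-Z}f\lesssim t_h\|f\|^2$, \ $\E\|U-Z\|^2\lesssim t_h/h$ \ and \ $\E\|U\|_\infty\lesssim(1+\log p/(ph))^{1/2}$.
\item[(iii)] $(\E\Theta_I^q)^{1/q}\lesssim n^{-1/2}t_h/h$.
\item[(iv)] $\E\|J_r(\hat\Gamma_h-\Gamma)\|_{-1}\lesssim h^{\gamma-r}+n^{-1/2}t_h\,h^{-r-1/2}$ for $1\le r<\gamma$.
\item[(v)] $\E|\hat\Gamma_h-\Gamma|_2\lesssim h^{\gamma-2}+n^{-1/2}h^{-2-2/q}(t_h/h)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell $I$ with left endpoint $x_I$, expand all polynomials in powers of $(x-x_I)/h$. For large $C_0$ the normalized Gram matrices of the least squares fits are uniformly well conditioned. So each coefficient of $U$, $V$ and $W$ has the form $\sum_{x_j\in I}c_jY_j$ with $|c_j|\lesssim1/(ph)$, and has bounded variance. We call such a variable a \emph{contrast} if $\sum_jc_j=0$. The fits reproduce constants. Hence the non-constant coefficients of $U$, and all coefficients of $W-U$ and $U-V$, are contrasts.

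(i) For $x\le y$ in the same cell,
\[
\hat\Gamma_h(x,y)=\ecov(U(x),V(y))+\ecov(U(y)-V(y),W).
\]
Here, and also for distinct cells, the design points in the first argument of each empirical covariance lie to the left of those in the second. So the error variance does not enter the expectation, and only values of $\Gamma$ on $\{x\le y\}$ do. If these values are given by a polynomial of degree at most $\lceil\gamma\rceil$, the first term reproduces it and the second has mean zero. Taylor's theorem gives (i).

(ii) The $Z$-part of $\ip{U-Z}f$ is $\nu(Z)$ for a measure $\nu$ which has mass zero on each cell. Its representation has $u_0=0$ and $|u|\lesssim\int_I|f|$ on $I$. By \eqref{eq:form}, $\Var\nu(Z)\lesssim\|u\|^2\lesssim h^2\|f\|^2$. The errors contribute $\cO\big(\sum_I(\int_I|f|)^2/(ph)\big)=\cO(\|f\|^2/p)$. In the same way, $\Var(U(x)-Z(x))\lesssim t_h/h$, and for contrasts $\xi_I$, one in each cell,
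\begin{equation}\label{eq:contrast}
\Var\Big(\sum_Ia_I\xi_I\Big)\lesssim\frac{t_h}h\sum_Ia_I^2.
\end{equation}
Finally, $\|U\|_\infty$ is bounded by a constant times $\|Z\|_\infty$ plus the largest modulus of $\cO(1/h)$ Gaussian variables with variance $\cO(1/(ph))$. Also $\E\|Z\|_\infty\lesssim1$, since $\Gamma$ is Lipschitz.

(iii) On each triangle in $I\times I$, the coefficients of $F$ are centered empirical covariances $Q_I$ of two contrasts $\xi_I,\xi_I'$. Now apply \eqref{eq:contrast}.

(iv) The kernel $E$ is a polynomial on $I\times I$, so $J_rE=0$. For $x\in I$, the integral $\int_{x_I}^xJ_rF$ is $h^{1-r}$ times a bounded linear combination of the coefficients of $F$. For complete cells, this combination does not depend on $I$. It therefore suffices to bound the largest partial sum of the sequence $(Q_I)_I$, for each of the finitely many coefficients.

By \eqref{eq:contrast}, the covariance matrix of $(\xi_I,\xi_I')_I$ has norm $\cO(t_h/h)$. So a sum of $m$ consecutive $Q_I$ has variance $\cO(m\varsigma^2)$, where $\varsigma=n^{-1/2}t_h/h$, and fourth moment $\cO(m^2\varsigma^4)$. By \citet[Theorem 1]{Mor}, such a fourth moment bound for all consecutive sums implies the same bound, up to a constant, for the maximal partial sum. Taking $m=1/h$ gives $\E\|J_rF\|_{-1}\lesssim h^{1/2-r}\varsigma$. Together with (i) this proves (iv).

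(v) On each of the $\cO(h^{-2})$ pieces, the constant coefficient of $E+F$ has $L_q$-norm $\cO(n^{-1/2})$. Every other coefficient involves a contrast and has $L_q$-norm $\cO(n^{-1/2}(t_h/h)^{1/2})$. Two derivatives cost a factor $h^{-2}$, and the maximum over the pieces a factor $h^{-2/q}$. Together with (i) this proves (v).
\end{proof}

\end{document}
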